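\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{center}
\textbf{\LARGE Testing Conditional Monotonicity in a Continuous Treatment beyond the Product Rate: Sharp Results for Index Models of the Treatment}

\vspace*{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Double machine learning tests of dose-response monotonicity require the product of two first-step errors to be $o(n^{-1/2})$. We study when, and by how much, this can be weakened for the hypothesis that the mean response is nondecreasing in the dose at every covariate value. The outcome is bounded and may be nonseparable. The generalized propensity score depends on an index of the covariates through an unknown smooth link that is bounded away from zero. Arbitrary learners estimate the index with uniform error $\eps$ and the outcome mean with root-mean-square error $\delta$.

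The answer depends on an integer $\kappa$, the lowest order at which a nontrivial combination of the higher-order scores of the link is monotone in the dose. For a scalar index, and when the combination can be chosen with a positive derivative, the minimax separation rate against everywhere nonincreasing responses is $n^{-1/2}+\delta\eps^{\kappa}$. A strict monotone likelihood ratio gives $\kappa=1$, so the product rate is then optimal. Every positive integer occurs, and Student $t$ noise over a wide dose range gives large values. We also derive the local power envelope for binary outcomes and, in a sparse index model with $d_x$ Gaussian covariates, the sharp threshold $s\log d_x\asymp n^{\kappa/(\kappa+1)}$ for root-$n$ testing. For monotonicity of the \emph{average} response, under a mild nondegeneracy condition, the product rate cannot be improved for any $\kappa$.
\end{abstract}

\section{Introduction}

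Evaluations of continuous treatments, such as hours of training, often ask whether a larger dose can ever lower the mean outcome. Under unconfoundedness, the response to the dose can be recovered by adjusting for covariates, as in Hirano and Imbens (2004), Imai and van Dyk (2004) and Colangelo and Lee (2020). Hsu, Huber, Lee and Liu (2022; HHLL hereafter) test monotonicity of this response, both on average and conditionally on covariates, using moments that double machine learning (DML) estimates at the root-$n$ rate. As in Chernozhukov et al.\ (2018), the errors in the outcome regression and in the generalized propensity score (GPS) must have a product of order $o(n^{-1/2})$. With many covariates this is a demanding requirement, and it is natural to ask whether it belongs to the method or to the problem.

In this paper, we answer the question when the GPS has the form $q(t\mid\eta(x))$. The link $q$ is unknown, smooth and bounded away from zero, and the index $\eta$ is an arbitrary function of the covariates with values in $\R^d$. The outcome is bounded, and its regression on the dose and the covariates need not be smooth or separable. Suppose that the index is learned with uniform error $\eps$ and the outcome mean with root-mean-square error $\delta$. We attach to the link an \emph{order} $\kappa$, the smallest $j$ for which some nontrivial combination of the scores $\partial_e^aq(t\mid e)/q(t\mid e)$, $1\le|a|\le j$, is monotone in $t$. For the conditional null hypothesis and a scalar index, our results are as follows.

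\begin{enumerate}[(i)]
\item For every $k$, we construct tests that control asymptotic size uniformly over links if $\delta,\eps\to0$ and $\sqrt n\,\delta\eps^k\to0$ (Theorem \ref{thm:size}).
\item Against responses that are nonincreasing at every covariate value, the minimax separation rate is $n^{-1/2}+\delta\eps^\kappa$ (Theorem \ref{thm:rate}). The lower bound requires that the monotone combination can be chosen with a positive derivative. Any link of finite order has this property after an arbitrarily small perturbation.
\item For binary outcomes and $\delta\eps^{k}\ll n^{-1/2}\ll\delta\eps^{k-1}$, the best local power that can be guaranteed in a given direction is an explicit function of its distance from a cone (Theorem \ref{thm:power}). Attainment holds under a nondegeneracy condition on the link, for which $k\le\kappa$ suffices.
\item In a sparse index model with $d_x$ Gaussian covariates and sparsity $s$, and under the condition in (ii), the minimax rate is $n^{-1/2}+(s\log d_x/n)^{(\kappa+1)/2}$ (Theorem \ref{thm:sparse}).
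\end{enumerate}

The obstacle to improving on DML is thus a monotone likelihood ratio in the treatment equation. With normal or logistic dose noise, no valid test can guarantee power against any root-$n$ alternative in (iii) once $\sqrt n\,\delta\eps\to\infty$. With Student $t_3$ noise, if the tested range extends two standard deviations on either side of the index values considered, first-step rates $o(n^{-1/8})$ suffice in place of $o(n^{-1/4})$. The gain is specific to the conditional hypothesis. For the average dose-response function, the product rate is a lower bound whatever $\kappa$ is, provided that the index affects the GPS at the lowest dose (Theorem \ref{thm:adf}).

Our test weights outcome residuals by a function of the dose. The weight must be orthogonal to the scores of the link, to remove first-step bias. It must also put positive weight on every marginal effect, because the null restricts only their signs. The order $\kappa$ marks the point beyond which the two demands conflict. To obtain orthogonality with an unknown link, we group observations into narrow bins of the estimated index and use a determinant to balance polynomials of that index within each bin. This balances the true index to the same order.

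Our paper is related to the literature on testing regression monotonicity, including Ghosal, Sen and van der Vaart (2000), D\"umbgen and Spokoiny (2001), Chetverikov (2019) and Hsu, Liu and Shi (2019), which does not study the effect of slow first steps. We treat the first steps as black boxes, following Balakrishnan, Kennedy and Wasserman (2023). The closest results are those of Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) for the partially linear model. There, Gaussian treatment noise is a barrier to improving on DML, while independent non-Gaussian noise permits higher-order orthogonality. A constant treatment effect makes the signs of the weights irrelevant. In our problem the signs matter, which widens the barrier and produces the exponents $\kappa$. Bonhomme, Jochmans and Weidner (2026), building on Waterman and Lindsay (1996), orthogonalize against the same (Bhattacharyya) scores when the form of the likelihood is known. We are not aware of earlier work that determines the attainable order under a sign constraint.

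We borrow several other ideas. Writing a covariance as a weighted marginal effect goes back to Yitzhaki (1996), and Koles\'ar and Plagborg-M\o ller (2025) stress that methods based on non-Gaussianity can lose this causal reading. Our statistic has the form of the one in Shah and Peters (2020). Our use of the estimated index resembles small measurement error expansions (Chesher, 1991) and proxy adjustment (Miao, Geng and Tchetgen Tchetgen, 2018). The lower bounds use mixing over fine cells as in Robins and Ritov (1997), and over sparse vectors as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017).

Section \ref{sec:hyp} states the hypotheses and defines the order. Section \ref{sec:test} constructs the test, and Section \ref{sec:opt} establishes optimality. Section \ref{sec:ex} gives examples, Section \ref{sec:adf} treats the average response, and Section \ref{sec:con} concludes. Proofs are in the Appendix.

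\section{Conditional Monotonicity and the Order of a Link}\label{sec:hyp}

We observe $n$ independent copies of $(Y,T,X)$, where $|Y|\le1$, $T\in[0,1]$, and $X$ is a vector of any dimension. Write $\gamma(t,x)=E[Y\mid T=t,X=x]$ and $m(x)=E[Y\mid X=x]$, and let $p(t,x)$ be the conditional density of $T$ given $X=x$. Under weak unconfoundedness, $\gamma(t,x)$ is the conditional mean potential outcome $E[Y(t)\mid X=x]$. We use unconfoundedness only for this interpretation. The null hypothesis, taken from Section 6 of HHLL, is
\begin{align}
H_0:\ \gamma(\cdot,x)\text{ is nondecreasing for almost every }x.\label{eq:null}
\end{align}

\begin{assumption}[Index model]\label{as:index}
$p(t,x)=q(t\mid\eta(x))$, where $\eta$ is a measurable function into $\R^d$ and $q$ is a \emph{link}. This means that $q(\cdot\mid e)$ is a density on $[0,1]$ for each $e\in\R^d$, that $1/\Lambda\le q\le\Lambda$, and that the partial derivatives of $q$ of each order $j\ge1$ are bounded by $\Lambda_j$. The constants $\Lambda,\Lambda_1,\Lambda_2,\dots$ are fixed.
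\end{assumption}

This is the propensity function of Imai and van Dyk (2004), with the link left unknown. If the dose has a larger support, we keep the observations in the range being tested, which renormalizes $q$ and preserves the index structure. If the index is bounded, $q$ may be redefined away from its range.

Fix a compact cube $\cI\subset\R^d$ with nonempty interior, containing the index values of interest. Let
\[
\nu(x)=\int_0^{1/2}\gamma(t,x)\,dt-\int_{1/2}^1\gamma(t,x)\,dt,
\]
which is the conditional version of the coarsest moment of HHLL. Separation rates will refer to the alternative
\begin{align}
H_1(\rho):\ \gamma(\cdot,x)\text{ is nonincreasing for almost every }x,\text{ and }E[\nu(X)1\{\eta(X)\in\cI\}]\ge\rho.\label{eq:alt}
\end{align}
Alternatives of arbitrary shape are considered in Theorem \ref{thm:power}.

For a multi-index $a$, define the score $\psi_a(t,e)=\partial_e^aq(t\mid e)/q(t\mid e)$. Let $S_j(e)$ be the span of $\{\psi_a(\cdot,e):|a|\le j\}$, which includes the constants. The \emph{order} of $q$ at $e$ is
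\begin{align}
\kappa(q,e)=\min\Big\{j\ge1:\ \sum_{1\le|a|\le j}c_a\psi_a(\cdot,e)\text{ is nondecreasing for some }c\ne0\Big\},
\end{align}
with $\min\emptyset=\infty$. Throughout, $\cQ$ is a nonempty set of links that is closed under locally uniform convergence, and $\kappa(\cQ)$ is the minimum of $\kappa(q,e)$ over $\cQ\times\cI$. We call $\cQ$ \emph{regular} if $\kappa=\kappa(\cQ)$ is finite and, for some $(q,e)\in\cQ\times\cI$, the space $S_\kappa(e)$ contains a function whose derivative is positive on all of $[0,1]$.

To see the role of the order, put $\omega(t)=\min(t,1-t)$. For an integrable function $v$, let
\[
W[v](t)=-\int_0^tv\quad\text{for }t\le1/2,\qquad W[v](t)=\int_t^1v\quad\text{for }t>1/2.
\]
Then $|W[v]|\le\|v\|_\infty\,\omega$. For a bounded, monotone, right-continuous $f$, Fubini's theorem gives
\begin{align}
\int_0^1v\,\{f-f(1/2)\}\,dt=\int W[v]\,df.\label{eq:parts}
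\end{align}
Thus $W[v]$ is the weight that the contrast $v$ places on marginal effects. Call a continuous function $w$ \emph{$k$-admissible} at $(q,e)$ if
\[
\int w(t)\,\partial_e^aq(t\mid e)\,dt=0\ \text{ for all }|a|<k,\qquad W[w\,q(\cdot\mid e)]\ge c\,\omega\ \text{ for some }c>0.
\]
We call $c$ a margin of $w$. Let $\langle\cdot,\cdot\rangle_e$ and $\|\cdot\|_e$ refer to $L_2(q(\cdot\mid e))$. Let $\cK_k(e)$ be the closure in this space of the set of sums of a bounded nondecreasing function and an element of $S_{k-1}(e)$. Its dual cone is $\cK_k^*(e)=\{w:\langle w,f\rangle_e\ge0\text{ for all }f\in\cK_k(e)\}$.

\begin{lemma}\label{lem:dual}
Let $q$ be a link.
\begin{enumerate}[(a)]
\item If $\kappa(q,e)\ge k$, then the scores with $|a|<k$ are linearly independent, and the $k$-admissible weights form a nonempty dense subset of $\cK_k^*(e)$.
\item If $S_{k-1}(e)$ contains a nonconstant nondecreasing function, no weight is $k$-admissible. If it contains a function whose derivative is positive almost everywhere, $\cK_k(e)$ is the whole space.
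\end{enumerate}
\end{lemma}

\section{Higher-Order Monotonicity Test}\label{sec:test}

Fix an integer $k\ge1$. The first-step fits $\hat\eta$ and $\hat m$ come from an independent sample and are treated as nonrandom. We use the maximum norm on $\R^d$, and $\cJ$ is the set of points within distance one of $\cI$.

\begin{assumption}[First steps]\label{as:first}
For sequences $\delta_n\in(0,1]$ and $\eps_n\in(0,1]$ with $\eps_n\to0$:
\begin{enumerate}[(i)]
\item $|\hat m|\le1$ and $E[(\hat m(X)-m(X))^2]\le\delta_n^2$;
\item on $\cJ$, $\hat\eta(X)$ has a density between $1/\Lambda$ and $\Lambda$;
\item the error $\Delta=\eta-\hat\eta$ satisfies $E[|\Delta(X)|^{2k}\mid\hat\eta(X)]\le\eps_n^{2k}$ on $\{\hat\eta(X)\in\cJ\}$, and $P(|\Delta(X)|>\sqrt{\eps_n})\le1/n$.
\end{enumerate}
\end{assumption}

Part (iii) holds if $\sup_x|\Delta(x)|\le\eps_n$. It is stronger than a mean-square condition, and its form is chosen to accommodate Gaussian covariates. Put
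\[
\bar\eps_n=\max\{\eps_n,\ n^{-1/(2k+d-1)}\}.
\]
For $d=1$, we have $\bar\eps_n^{\,k}=\max\{\eps_n^k,n^{-1/2}\}$.

\begin{assumption}[Bin width]\label{as:r}
$r=r_n\to0$ and $\bar\eps_n\le c_0r_n$, where $c_0\in(0,1)$ is a constant that depends only on $(\Lambda,k,d)$ and is fixed in Appendix \ref{app:test}.
\end{assumption}

The \emph{bins} are the cubes of a grid with side $r$ that lie in $\cJ$. For a bin $B$ with center $e_B$, put $V_i=(\hat\eta(X_i)-e_B)/r$. Let $b(v)$ be the vector of the $K$ monomials $v^a$ with $|a|<k$, and let $D_r=\mathrm{diag}(r^{|a|})$. A \emph{dictionary} is a bounded measurable function $g(t,x)\in\R^{K+1}$ that is continuous in $t$. The test is specified by a finite list of dictionaries and constants $\tau\in(0,1)$ and $\pi_0\in(0,1/2)$.

\begin{itemize}
\item[Step 1.] (Splitting) Divide the sample into $I_1,I_2,I_3$, with sizes $n_1=n_2=\lfloor\pi_0n\rfloor$ and $n_3=n-2n_1$.

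\item[Step 2.] (Balancing) For each dictionary, each $x$ with $\hat\eta(x)$ in a bin $B$, and $l=1,2$, compute
\begin{align}
\hat A_l(x)&=\frac1{n_lr^d}\sum_{i\in I_l}g(T_i,x)\,b(V_i)'\,1\{\hat\eta(X_i)\in B\},\notag\\
\hat H_B&=\frac1{n_1r^d}\sum_{i\in I_1}b(V_i)b(V_i)'\,1\{\hat\eta(X_i)\in B\},\notag\\
\hat w_l(t,x)&=\frac{\det[\,g(t,x),\ \hat A_l(x)\,]}{\det D_r\,\det\hat H_B}.\label{eq:w}
\end{align}

\item[Step 3.] (Screening) Let $\hat q_B$ be the density histogram, with $\lceil r^{-1/4}\rceil$ equal cells, of the doses $T_i$ with $i\in I_1$ and $\hat\eta(X_i)\in B$. A dictionary \emph{passes} at $x$ if $\det\hat H_B\neq0$,
\[
\|\hat w_1(\cdot,x)\|_\infty\le1/\tau\qquad\text{and}\qquad W[\hat w_1(\cdot,x)\,\hat q_B]\ge\tau\omega.
\]
Let $\hat w(\cdot,x)$ be $\hat w_2(\cdot,x)$ for the first dictionary that passes, truncated at $\pm2/\tau$. Put $\hat w(\cdot,x)=0$ if none passes or if $\hat\eta(x)$ is in no bin.

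\item[Step 4.] (Statistic) Let $\bar\zeta$ and $\hat\sigma^2$ be the sample mean and variance over $I_3$ of $\zeta_i=\hat w(T_i,X_i)\{\hat m(X_i)-Y_i\}$. For a level $\alpha\in(0,1/2)$, reject $H_0$ if
\begin{align}
\widehat T=\sqrt{n_3}\,\bar\zeta/\max\{\hat\sigma,\tau\}>z_{1-\alpha},\label{eq:rule}
\end{align}
where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function.
\end{itemize}

A determinant with a repeated column vanishes. Hence $\hat w_l(T_i,x)$ is exactly orthogonal, within the bin and the subsample, to every polynomial of degree below $k$ in the estimated index. No derivative of the link is estimated directly. Let $\theta_n$ be the mean of $\zeta_i$, $i\in I_3$, conditional on the first two subsamples.

\begin{lemma}\label{lem:main}
Let Assumptions \ref{as:index}, \ref{as:first} and \ref{as:r} hold. There are random variables
\[
R_n=O_p(\delta_nr_n^k+\delta_nn^{-1/2})+o_p(n^{-1/2}),
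\]
with orders that are uniform over the distributions satisfying these assumptions, such that:
\begin{enumerate}[(a)]
\item Under $H_0$, $\theta_n\le R_n$.
\item If $k\le\kappa(\cQ)$, the dictionaries and $\tau$ can be chosen, depending only on $(\cQ,\cI,k)$, so that $\theta_n\ge\tau\rho/2-R_n$ under $H_1(\rho)$ for every $q\in\cQ$.
\end{enumerate}
\end{lemma}

\begin{thm}[Size]\label{thm:size}
Let Assumption \ref{as:r} hold, and let $\delta_n\to0$ and $\sqrt n\,\delta_nr_n^k\to0$. Then
\[
\limsup_{n\to\infty}\ \sup P(\widehat T>z_{1-\alpha})\le\alpha,
\]
where the supremum is over all distributions that satisfy $H_0$ and Assumptions \ref{as:index} and \ref{as:first}.
\end{thm}

A suitable $r_n$ exists if $\sqrt n\,\delta_n\bar\eps_n^{\,k}\to0$. For a scalar index and consistent first steps, this is the condition $\sqrt n\,\delta_n\eps_n^k\to0$, and $k=1$ gives the product condition. The theorem places no restriction on the order of the link, because Step 3 discards weights with the wrong signs. The order matters for power.

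\section{Optimality}\label{sec:opt}

Fix a covariate distribution and fits that satisfy Assumption \ref{as:first}(ii) and $|\hat m|\le1/2$. Consider all data generating processes with this covariate distribution that satisfy Assumptions \ref{as:index} and \ref{as:first} with $q\in\cQ$. For fixed $\alpha\in(0,1/2)$, the \emph{minimax radius} $\rho_n^*$ is the infimum of those $\rho$ for which some test rejects with probability at most $\alpha$ throughout $H_0$ and at least $1-\alpha$ throughout $H_1(\rho)$.

\begin{thm}[Minimax rate]\label{thm:rate}
Write $\kappa=\kappa(\cQ)$. The following bounds hold for all large $n$, with positive constants that do not depend on $n$.
\begin{enumerate}[(a)]
\item If $k\le\kappa$, then $\rho_n^*\le C(n^{-1/2}+\delta_n\bar\eps_n^{\,k})$. The bound is attained by a test that rejects for large $\bar\zeta$ and needs neither the covariate distribution nor the restriction $|\hat m|\le1/2$.
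\item If $\cQ$ is regular, then $\rho_n^*\ge c(n^{-1/2}+\delta_n\eps_n^\kappa)$.
\end{enumerate}
In particular, let $\cQ$ be regular and $k=\kappa$. If $d=1$, or if $\eps_n\ge n^{-1/(2\kappa+d-1)}$, then
\[
\rho_n^*\asymp n^{-1/2}+\delta_n\eps_n^{\kappa}.
\]
\end{thm}

The choice $\hat m=0$ and $\delta_n=1$ is allowed. For a scalar index, root-$n$ separation is therefore possible with no outcome model at all if $\eps_n=O(n^{-1/(2\kappa)})$.

We next identify the violations that remain detectable at the root-$n$ scale. Hold the link $q$, the covariate distribution and the fits fixed. Let $h(t,x)$ be bounded and measurable, and zero unless $\hat\eta(x)\in\cI$. Let $\mathcal A_n(h)$ be the set of data generating processes with link $q$ and
\[
Y\in\{-1,1\},\qquad\gamma(t,x)=\hat m(x)+h(t,x)/\sqrt n,\qquad\sup_x|\eta(x)-\hat\eta(x)|\le\eps_n.
\]
The \emph{guaranteed power} of a test against $h$ is the infimum of its rejection probability over $\mathcal A_n(h)$. Define
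\begin{align}
\cD_k(h)^2=E\left[\frac{\inf\{\|h(\cdot,X)-f\|^2_{\hat\eta(X)}:f\in\cK_k(\hat\eta(X))\}}{1-\hat m(X)^2}\right].
\end{align}

\begin{assumption}\label{as:dich}
For almost every $e\in\cI$, either $\kappa(q,e)\ge k$ or $\cK_k(e)$ is the whole space.
\end{assumption}

This holds if $k\le\kappa(\{q\})$. By Lemma \ref{lem:dual}(b), it also holds if $q$ is analytic in $t$ and the scores with $|a|<k$ are linearly independent for almost every $e$.

\begin{thm}[Local power]\label{thm:power}\leavevmode
\begin{enumerate}[(a)]
\item Let $\sqrt n\,\delta_n\eps_n^{k-1}\to\infty$. Suppose that a sequence of tests has asymptotic size at most $\alpha$, uniformly over the null distributions with link $q$ that satisfy Assumption \ref{as:first}. Then its guaranteed power against $h$ has limit superior at most
\[
\Phi\big(\cD_k(h)-z_{1-\alpha}\big).
\]
\item Let $\delta_n\to0$ and $\sqrt n\,\delta_n\bar\eps_n^{\,k}\to0$. Suppose that Assumption \ref{as:dich} holds and $\cD_k(h)>0$. For every $\iota>0$, some test covered by Theorem \ref{thm:size} has guaranteed power with limit inferior at least $\Phi(\cD_k(h)-z_{1-\alpha})-\iota$.
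\item Under the rate conditions in (b), there is a single test, depending on neither $q$ nor $h$, with the size property of Theorem \ref{thm:size} and the following power property. For every $(q,h)$ as in (b), the limit inferior of its guaranteed power against $Mh$ tends to one as $M\to\infty$.
\end{enumerate}
\end{thm}

For example, let $d=1$ and $\delta_n=\eps_n=n^{-u}$. Parts (a) and (b) both apply when $1/(2k+2)<u<1/(2k)$. Under Assumption \ref{as:dich}, the power envelope is therefore constant on each of these intervals. Each move to a slower interval adds one score to the cone of undetectable directions. Once the added scores span a function with a positive derivative at almost every $e\in\cI$, all root-$n$ power is lost.

\subsection{Sparse first steps}

The preceding lower bounds allow arbitrary first-step errors of a given size. The same exponent governs a fully specified high-dimensional model, in which a test may use the data in any way.

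\begin{assumption}[Sparsity]\label{as:sparse}
Assumption \ref{as:index} holds with $d=1$ and $q\in\cQ$, and:
\begin{enumerate}[(i)]
\item $X\sim N(0,I_{d_x})$ and $\eta(x)=x'\beta$, where $\beta$ is a unit vector with at most $s$ nonzero entries;
\item for a known $v_0:[0,1]\to[-1,1]$, $E[v_0(T)\eta(X)]\ge1/\Lambda$ for every $q\in\cQ$;
\item $m(x)=\mathsf m(x'\vartheta_1,x'\vartheta_2)$, where $\vartheta_1,\vartheta_2$ are unit vectors with at most $s$ nonzero entries, $|\mathsf m|\le1$, and the first and second partial derivatives of the unknown function $\mathsf m$ are bounded by $\Lambda$;
\item for a fixed $c_*\in(0,1)$, $s\ge2$, $d_x\ge\max\{n^{c_*},s^{2+c_*}\}$ and $s\log d_x\le n^{1-c_*}$.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm:sparse}
Let $\cQ$ be regular with order $\kappa$. The minimax radius for testing $H_0$ against $H_1(\rho)$ in the model of Assumption \ref{as:sparse} is of exact order
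\[
n^{-1/2}+\Big(\frac{s\log d_x}{n}\Big)^{(\kappa+1)/2}.
\]
It is of order $n^{-1/2}$ if and only if $s\log d_x=O(n^{\kappa/(\kappa+1)})$.
\end{thm}

The threshold $s\log d_x\asymp\sqrt n$, familiar from Cai and Guo (2017), is the case $\kappa=1$. Links of higher order give $n^{2/3}$, $n^{3/4}$, and so on.

\section{Examples}\label{sec:ex}

\begin{lemma}\label{lem:ex}
Let $d=1$ in parts (a) to (c).
\begin{enumerate}[(a)]
\item $\kappa(q,e)\ge2$ if and only if $\partial_t\partial_e\log q(t\mid e)$ takes both signs as $t$ varies. If this function has no zero in $[0,1]$ for some $e\in\cI$, then $\{q\}$ is regular with order one.
\item Let $q(t\mid e)\propto\{1+(t-e)^2/\varsigma^2\}^{-\lambda}$ on $[0,1]$, with $\varsigma,\lambda>0$. Then
\[
\kappa(q,e)\ge\frac{A}{\pi-A},\qquad\text{where }A=\arctan\frac{1-e}{\varsigma}+\arctan\frac e\varsigma.
\]
\item For every $k\ge1$, there are a link $q$ and an interval $\cI$ such that $\{q\}$ is regular with order $k$ and, for large enough $\Lambda$, satisfies Assumption \ref{as:sparse}(ii).
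\item For any $d$, if $\kappa(\{q\})$ is finite, then some arbitrarily small smooth perturbation of $q$ is regular with the same order.
\end{enumerate}
\end{lemma}

In a location model with noise density $f$, the cross derivative in (a) is $-(\log f)''(t-e)$. Thus the normal model of Hirano and Imbens (2004) has order one. So does the logistic model, although its noise permits higher-order orthogonality in the partially linear model. In both cases $\cD_2(h)=0$ for every $h$, by Lemma \ref{lem:dual}(b).

Part (b) covers Student $t$ noise, and its bound diverges as the tested range widens on both sides relative to $\varsigma$. With three degrees of freedom, $\varsigma$ is the standard deviation of the noise. If the range extends $2\varsigma$ on either side of $e$, the order is at least three. If it extends $3\varsigma$, the order is at least four.

\section{Testing Monotonicity of the Average Response}\label{sec:adf}

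The main hypothesis of HHLL is that $\mu(t)=E[\gamma(t,X)]$ is nondecreasing. It is weaker than (\ref{eq:null}), since some subpopulations may gain from a larger dose while others lose. This freedom rules out the improvement found above.

\begin{thm}\label{thm:adf}
In the setting of Theorem \ref{thm:rate}, replace $H_0$ by the hypothesis that $\mu$ is nondecreasing, and keep the alternative $H_1(\rho)$. If $\nabla_eq(0\mid e)\ne0$ for some $(q,e)\in\cQ\times\cI$, then the minimax radius is at least $c(n^{-1/2}+\delta_n\eps_n)$ for some $c>0$ and all large $n$.
\end{thm}

For the average response, root-$n$ separation therefore requires $\delta_n\eps_n=O(n^{-1/2})$, even when the link is known.

\section{Conclusion}\label{sec:con}

Under an index model for the GPS, the accuracy that a test of conditional monotonicity needs from its first steps is governed by the order of the link. For a scalar index and a regular set of links, the product $\delta\eps$ is replaced by $\delta\eps^\kappa$, and this cannot be improved.

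Some cases remain open. We have not determined the exact rate for nonregular links, or for a vector index estimated more accurately than $n^{-1/(2\kappa+d-1)}$. The test needs an upper bound on the index error to set the bin width, and a mean-square bound is not enough for our proof. Our results are asymptotic, and we have not studied finite-sample performance.

\newpage
\begin{center}{\Large APPENDIX}\end{center}
\appendix

We drop the subscript $n$ from $\eps,\delta,r$. The letters $c,C$ denote positive constants that may change between lines. Monotone functions are taken to be right-continuous.

\section{Proof of Lemma \ref{lem:dual}}

We suppress $e$.

(a) A linear relation among the scores makes $\sum_{1\le|a|<k}c_a\psi_a$ constant, hence nondecreasing. Since $\kappa\ge k$, all its coefficients vanish.

Let $\mathcal W$ be the convex set of $W\in C^1[0,1]$ with $W(0)=W(1)=0$ and $W\ge c\omega$ for some $c>0$. Suppose that zero is not in the image of $\mathcal W$ under $W\mapsto(\int W\psi_a')_{1\le|a|<k}$. Separation in finite dimensions gives a nonzero coefficient vector for which $\psi=\sum c_a\psi_a$ satisfies $\int W\psi'\ge0$ on $\mathcal W$. Take $W$ to be a nonnegative smooth bump plus $\lambda t(1-t)$, and let $\lambda\downarrow0$. This gives $\psi'\ge0$, contradicting $\kappa\ge k$. So some $W\in\mathcal W$ is mapped to zero. Integration by parts shows that $w^\circ=-W'/q$ is $k$-admissible, and we scale it to have margin one.

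Admissible weights belong to $\cK_k^*$ by (\ref{eq:parts}). Conversely, let $w\in\cK_k^*$. Then $w\perp S_{k-1}$, and $W(t)=\int_t^1wq$ is nonnegative, vanishes at both endpoints and has a square-integrable derivative. By rescaling and mollifying, choose nonnegative $W_l\in C_c^\infty(0,1)$ with $W_l'\to W'$ in $L_2$. Put $w_l=-W_l'/q$, and let $\Pi$ be the orthogonal projection on $S_{k-1}$. Then $w_l\to w$, and $\Pi w_l\to0$ uniformly because $S_{k-1}$ is finite-dimensional. For each $\lambda>0$, the weight $w_l-\Pi w_l+\lambda w^\circ$ is therefore admissible with margin $\lambda/2$ for large $l$. Letting $l\to\infty$ and then $\lambda\to0$ proves density.

(b) If $\psi\in S_{k-1}$ is nondecreasing and $w\in\cK_k^*$, then $0=\langle w,\psi\rangle=\int W[wq]\psi'$ and $W[wq]\ge0$. For nonconstant $\psi$, this excludes $W[wq]\ge c\omega$. If $\psi'>0$ almost everywhere, it forces $w=0$. A closed convex cone with dual $\{0\}$ is the whole space. \hfill$\square$

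\section{Appendix for Section \ref{sec:test}}\label{app:test}

For a dictionary $g$ and a point $x$, put $\Gamma(e)=\int g(t,x)q(t\mid e)\,dt$. Let $G(e)$ be the $(K+1)\times K$ matrix with columns $\partial^a\Gamma(e)/a!$, $|a|<k$, and define
\[
w^g_{q,e}(t,x)=\det[\,g(t,x),\ G(e)\,].
\]
Suppose that $\kappa(q,e)\ge k$ and $w$ is $k$-admissible. Let $(g_a)$ be the basis of $S_{k-1}(e)$ that is dual to $(\psi_a/a!)$. For $g=(w,(g_a))'$, the matrix $G(e)$ is a zero row above the identity, so
\begin{align}
w^g_{q,e}=w.\label{eq:rep}
\end{align}

\noindent{\bf Proof of Lemma \ref{lem:main}:}
All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over distributions, bins, $x$ and $t$. For a bin $B$, write $1_B=1\{\hat\eta(X)\in B\}$, $V=(\hat\eta(X)-e_B)/r$ and $U=(\eta(X)-e_B)/r$. Put $r_0=n^{-1/(2k+d-1)}$, so that $r\ge r_0$. The assumptions give
\begin{align}
E1_B\asymp r^d,\qquad E[1_B|U|^{2k}]\le Cr^d,\qquad(nr^d)^{-1}\le r^{2k-1},\qquad nr^{d+2k-2}\ge1/r_0.\label{eq:basic}
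\end{align}

\emph{Part 1: Gram matrices and histograms.} Let
\[
H^0=r^{-d}E[1_Bb(V)b(V)'],\qquad H=r^{-d}E[1_Bb(U)b(V)'].
\]
The eigenvalues of $H^0$ are bounded above and away from zero by Assumption \ref{as:first}(ii). Since $U-V=\Delta(X)/r$, part (iii) gives $\|H-H^0\|\le C\eps/r$, where $C$ depends only on $(\Lambda,k,d)$. Fix $c_0$ so small that $\|H^{-1}\|\le C$ and $\det H/\det H^0\in[3/4,3/2]$.

Each histogram cell has expected count at least $cnr^{d+1/4}$, which is at least a positive power of $n$. The conditional density of $T$ given $\hat\eta(X)\in B$ is $q(\cdot\mid e_B)+O(r)$, and $q$ is Lipschitz. The total number of cells is polynomial in $n$. Bernstein's inequality and a union bound give an event $\mathcal E$, determined by $I_1$ and with probability tending to one, on which
\[
\hat H_B=H^0+o(1)\quad\text{and}\quad\|\hat q_B-q(\cdot\mid e_B)\|_\infty=o(1)\quad\text{for all }B.
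\]
We work on $\mathcal E$. There $\lambda_B=\det H/\det\hat H_B\in[1/2,2]$ for large $n$, and $\lambda_B\to1$ if $\eps/r\to0$.

\emph{Part 2: the weights.} Fix a dictionary and $x$ with $\hat\eta(x)\in B$, and write $G=G(e_B)$. Taylor's theorem gives, for all $u\in\R^d$,
\begin{align}
\Gamma(e_B+ru)=GD_rb(u)+O(r^k|u|^k).\label{eq:taylor}
\end{align}
Now $E\hat A_l(x)=r^{-d}E[1_B\Gamma(\eta(X))b(V)']$. With $\Xi_l=\hat A_l(x)-E\hat A_l(x)$, it follows that
\begin{align}
\hat A_l(x)=GD_rH+O(r^k)+\Xi_l.\label{eq:A}
\end{align}
The entries of $\Xi_l$ are centered averages of variables whose range and variance are $O(r^{-d})$. By (\ref{eq:basic}) and Bernstein's inequality,
\begin{align}
E\|\Xi_l\|^2\le Cr^{2k-1},\qquad P\big(r^{1-k}\|\Xi_l\|>r_0^{1/4}\big)\le C\exp(-cr_0^{-1/2}).\label{eq:xi}
\end{align}

Call $x$ \emph{bad} if $|\Delta(x)|>\sqrt\eps$, or if the event in (\ref{eq:xi}) occurs for some $l$ and some dictionary. Otherwise call it \emph{good}. By Fubini's theorem, the expected $P_X$-measure of the bad set is $O(1/n)$.

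Put $\hat G_l=\hat A_l(x)H^{-1}D_r^{-1}$. By (\ref{eq:A}) and (\ref{eq:w}),
\[
\hat G_l=G+O(r+r^{1-k}\|\Xi_l\|),\qquad\hat w_l(t,x)=\lambda_B\det[\,g(t,x),\ \hat G_l\,].
\]
For good $x$, the points $e_B$, $\hat\eta(x)$ and $\eta(x)$ are within $o(1)$ of each other. With $e$ equal to any of them,
\begin{align}
\hat w_l(t,x)=\lambda_Bw^g_{q,e}(t,x)+o(1),\qquad\hat q_B(t)=q(t\mid e)+o(1).\label{eq:limit}
\end{align}
In particular, $\hat w_2-\hat w_1=o(1)$, so the truncation in Step 3 is inactive at good points. Let $\mathcal S$ be the set of $x$ at which some dictionary passes, and let $\mathcal G$ be its good part. For $x\in\mathcal S$, all quantities now refer to the selected dictionary. Both $\mathcal S$ and the selection are determined by $I_1$.

\emph{Part 3: the imbalance.} For $x\in\mathcal G$, put $\varphi(x)=\int\hat w(t,x)p(t,x)\,dt$. Define the cofactor vector $\mathsf c(G)$ by $\det[v,G]=\mathsf c(G)'v$. Then
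\[
\varphi(x)=\lambda_B\,\mathsf c(\hat G_2)'\Gamma(\eta(x)),\qquad\mathsf c(\hat G_2)'\hat G_2=0,\qquad\mathsf c(\hat G_2)'\hat A_2(x)=0.
\]
The vector $\Gamma(\eta(x))$ differs by $o(1)$ from the column of $\hat G_2$ with $a=0$. Hence $\varphi(x)=o(1)$.

For a finer bound, put $u=(\eta(x)-e_B)/r$. By (\ref{eq:taylor}) and (\ref{eq:A}),
\[
\Gamma(\eta(x))=\{\hat A_2(x)-\Xi_2\}H^{-1}b(u)+O\{r^k(1+|u|^k)\}.
\]
The cofactor vector annihilates the term containing $\hat A_2(x)$. Moreover, $\mathsf c(\hat G_2)=\mathsf c(G)+O(r+r^{1-k}\|\Xi_2\|)$, and $r\|\Xi_2\|\le r^k$ at good points. Therefore
\begin{align}
|\varphi(x)-L(x)|\le C(1+|u|^k)(r^k+r^{1-k}\|\Xi_2\|^2),\qquad L(x)=-\lambda_B\,\mathsf c(G)'\,\Xi_2H^{-1}b(u).\label{eq:lin}
\end{align}
We claim that
\begin{align}
\int_{\mathcal G}\varphi\,(m-\hat m)\,dP_X=O_p(\delta r^k+\delta n^{-1/2})+o_p(n^{-1/2}).\label{eq:bias}
\end{align}

First, (\ref{eq:basic}), (\ref{eq:xi}), (\ref{eq:lin}) and the Cauchy--Schwarz inequality give
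\[
E\Big[1_{\mathcal E}\int_{\mathcal G}|\varphi-L|\,|m-\hat m|\,dP_X\Big]\le C\delta r^k.
\]
Second, conditionally on $I_1$, the integral $\int_{\mathcal S}L\,(m-\hat m)\,dP_X$ is a centered average over $I_2$ of independent copies of a variable $Q(T_i,X_i)$. When $\hat\eta(X_i)\in B$,
\[
|Q(T_i,X_i)|\le Cr^{-d}E[1_B(1+|U|^k)|m-\hat m|]\le Cr^{-d/2}\big(E[1_B(m-\hat m)^2]\big)^{1/2},
\]
and $Q=0$ outside the bins. Summing over bins gives $EQ^2\le C\delta^2$, so this integral is $O_p(\delta n^{-1/2})$. Third, the Cauchy--Schwarz inequality and the bound on the bad set give
\[
E\Big[1_{\mathcal E}\int_{\mathcal S\setminus\mathcal G}|L|\,dP_X\Big]\le Cr^{k-1/2}n^{-1/2}=o(n^{-1/2}).
\]
These three bounds prove (\ref{eq:bias}).

\emph{Part 4: the sign.} For $x\in\mathcal G$, (\ref{eq:limit}) gives $\|\hat wp-\hat w_1\hat q_B\|_\infty=o(1)$. Step 3 then implies $W[\hat wp]\ge3\tau\omega/4$ for large $n$. Suppose that $\gamma(\cdot,x)$ is monotone. Applying (\ref{eq:parts}) with $v=\mathrm{sign}(t-1/2)$ gives
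\[
\int\omega\,d\gamma(\cdot,x)=-\nu(x),\qquad\int|\gamma(t,x)-\gamma(1/2,x)|\,dt=|\nu(x)|.
\]
Hence $|m(x)-\gamma(1/2,x)|\le\Lambda|\nu(x)|$. By (\ref{eq:parts}) again,
\[
\int\hat w\,(\hat m-\gamma)\,p\,dt=-\int W[\hat wp]\,d\gamma+\varphi\,\{m-\gamma(1/2,x)\}-\varphi\,(m-\hat m).
\]
Since $\varphi=o(1)$, the sum of the first two terms is at most zero if $\gamma(\cdot,x)$ is nondecreasing. It is at least $\tau\nu(x)/2$ if $\gamma(\cdot,x)$ is nonincreasing. Let $R_n$ be the absolute value of (\ref{eq:bias}) plus a large constant times the $P_X$-measure of the bad set, and put $R_n=\infty$ off $\mathcal E$. Integrating over $x$ proves (a). It also proves (b), provided that every good $x$ with $\eta(x)\in\cI$ belongs to $\mathcal S$.

\emph{Part 5: the dictionaries.} Let $k\le\kappa(\cQ)$. By Lemma \ref{lem:dual} and (\ref{eq:rep}), each $(q,e)\in\cQ\times\cI$ has a dictionary $g$, not depending on $x$, with $W[w^g_{q,e}q(\cdot\mid e)]\ge\omega$. By the Arzel\`a--Ascoli theorem, $\cQ\times\cI$ is compact, and locally uniform convergence of links extends to their derivatives. Thus $(q,e)\mapsto w^g_{q,e}q(\cdot\mid e)$ is continuous in the supremum norm. Finitely many dictionaries therefore provide margin $1/2$ at every point of $\cQ\times\cI$.

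Choose $\tau\le1/8$ so that $|w^g_{q,e}|\le1/(3\tau)$ for these dictionaries. If $x$ is good and $\eta(x)\in\cI$, then $\hat\eta(x)$ lies in a bin for large $n$. By (\ref{eq:limit}) with $e=\eta(x)$, some dictionary passes at $x$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:size}:}
By Lemma \ref{lem:main}(a), $\sqrt{n_3}\,\theta_n\le o_p(1)$ uniformly. Conditionally on $I_1$ and $I_2$, the $\zeta_i$ are independent and identically distributed, bounded by $4/\tau$, with some variance $\sigma^2$. Uniformly over such laws, $\hat\sigma-\sigma=o_p(1)$, and the bounded Lipschitz distance between the law of $\sqrt{n_3}(\bar\zeta-\theta_n)$ and $N(0,\sigma^2)$ tends to zero. The result follows because $\sigma/\max\{\sigma,\tau\}\le1$ and $z_{1-\alpha}>0$. \hfill$\square$

\section{Appendix for Section \ref{sec:opt}}

The first lemma shows that an index error can imitate any combination of scores.

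\begin{lemma}\label{lem:mimic}
Let $Z$ be uniform on $[-1,1]^d$ or standard normal. Fix $j\ge0$ and coefficients $(c_a)_{|a|\le j}$, and put $\psi=\sum c_a\psi_a$. For each $\eps\in(0,1]$, there is a smooth function $f$, supported in $[-1,1]^d$, such that
\[
F(t,e):=\frac{E[f(Z)\,q(t\mid e+\eps Z)]}{E[q(t\mid e+\eps Z)]}=\eps^j\{\psi(t,e)+O(\eps)\},\qquad\partial_tF=\eps^j\{\partial_t\psi+O(\eps)\},
\]
uniformly in $(t,e)$. The function $f$ and each of its derivatives are bounded uniformly in $\eps$. If the coefficient of $\psi_0$ is zero, then $Ef(Z)=0$.
\end{lemma}

\begin{proof}
Under the law of $Z$ weighted by a nonnegative smooth bump, the Gram matrix of the monomials is positive definite. So there are functions $f_a$, each equal to the bump times a polynomial, with $E[f_a(Z)Z^{a'}]/a'!=1\{a=a'\}$ for $|a|,|a'|\le j$. Put $f=\sum_ac_a\eps^{j-|a|}f_a$. By Taylor's theorem, the numerator is $\eps^j\sum_ac_a\partial_e^aq+O(\eps^{j+1})$ and the denominator is $q+O(\eps)$. The same expansions hold after differentiating in $t$, and $q\ge1/\Lambda$.
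\end{proof}

In the lower bounds, $Y\in\{-1,1\}$, so its conditional law is determined by $\gamma$. A \emph{latent model} specifies a regression $\gamma_z(t,x)$ and the index
\[
\eta_z(x)=\hat\eta(x)+\eps z\,1\{\hat\eta(x)\in\cJ\}
\]
for each $z\in[-1,1]^d$, where $\gamma_z$ does not depend on $z$ when $\hat\eta(x)\notin\cJ$. Let $\bar P$ be the law of $(Y,T,X)$ when $z$ is an unobserved uniform variable independent of $X$. A \emph{realization} is the data generating process obtained by substituting a measurable function $z(x)$.

\begin{lemma}\label{lem:latent}
For fixed $n$, $\bar P^n$ is a limit in total variation of mixtures of $n$-fold products of realizations.
\end{lemma}

\begin{proof}
Partition $\cJ$ into small cubes, and draw independent uniform values of $z$ for the cubes. Let $z(x)$ be the value for the cube containing $\hat\eta(x)$. Given covariates such that no cube contains two of the $\hat\eta(X_i)$, the mixture and $\bar P^n$ have the same conditional law. By Assumption \ref{as:first}(ii), the probability of this event tends to one as the cubes shrink.
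\end{proof}

Every realization has $|\Delta|\le\eps$, so it satisfies Assumption \ref{as:first}(iii). It satisfies part (i) if $|\gamma_z-\hat m|\le\delta$.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:rate}:}
(a) Take $r=\bar\eps_n/c_0$ and the dictionaries of Lemma \ref{lem:main}(b). By that lemma and Chebyshev's inequality, there is a threshold $t_n=C(n^{-1/2}+\delta r^k)$ such that $P(|\bar\zeta-\theta_n|+R_n>t_n)\le\alpha$ uniformly for large $n$. The test that rejects when $\bar\zeta>t_n$ has level $\alpha$. Its power is at least $1-\alpha$ when $\rho>4t_n/\tau$.

(b) First take $\eta=\hat\eta$, and compare $\gamma=\hat m$ with
\[
\gamma(t,x)=\hat m(x)-c_1n^{-1/2}(t-E[T\mid X=x]).
\]
Both have $m=\hat m$, and the second has $\nu=c_1n^{-1/2}/4$. The chi-square divergence per observation is at most $4c_1^2/(3n)$. For small $c_1$, the two samples have total variation distance below $1-2\alpha$. Hence $\rho_n^*\ge cn^{-1/2}$.

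Next, regularity and continuity give $q\in\cQ$, an open cube $N\subset\cI$, and coefficients such that $\psi=\sum_{|a|\le\kappa}c_a\psi_a$ has $\partial_t\psi\le-2$ on $[0,1]\times N$. Let $\chi$ be a nonzero smooth function with values in $[0,1]$ and compact support in $N$. Take $f$ and $F$ from Lemma \ref{lem:mimic} with $j=\kappa$. Consider the two latent models
\begin{align}
\gamma_z^{(0)}=\hat m+c_2\delta\,\chi(\hat\eta)\,f(z),\qquad\gamma_z^{(1)}=\hat m+c_2\delta\,\chi(\hat\eta)\,F(t,\hat\eta),\label{eq:pair}
\end{align}
where the constant $c_2>0$ satisfies $c_2(1+\|f\|_\infty)\le1/2$. Both regressions are within $\delta/2$ of $\hat m$. Since $F(t,\hat\eta(x))=E[f(Z)\mid T=t,X=x]$ when $\hat\eta(x)\in\cJ$, the two models have the same $\bar P$.

Every realization of the first model is constant in $t$, so it satisfies $H_0$. For small $\eps$, every realization of the second is nonincreasing in $t$ and has $\nu\ge c_2\delta\eps^\kappa\chi(\hat\eta)/4$. Moreover, $\eta\in\cI$ wherever $\chi(\hat\eta)>0$. So it satisfies $H_1(c\delta\eps^\kappa)$. By Lemma \ref{lem:latent}, the worst-case power of any test against this alternative is at most its size. \hfill$\square$

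\bigskip
\noindent{\bf Proof of Theorem \ref{thm:power}:}
Write $\sigma_0^2(x)=1-\hat m(x)^2$. Let $E_0$ denote expectation when $T$ has conditional density $q(\cdot\mid\hat\eta(X))$.

(a) List the pairs $(f^\uparrow,c)$, where $f^\uparrow$ is a nondecreasing step function with rational values and jump points and $c=(c_a)_{|a|<k}$ is rational. Start the list with the zero pair. For every $e$, the functions $f^\uparrow+\sum c_a\psi_a(\cdot,e)$ are dense in $\cK_k(e)$. For each $x$, select the first pair $(f_x^\uparrow,c_x)$ that gives the best approximation $h^\circ(\cdot,x)$ to $h(\cdot,x)$ among the first $N$ pairs. The selection is measurable and takes finitely many values. By dominated convergence,
\[
\sigma_N^2:=E_0[(h-h^\circ)^2/\sigma_0^2]\to\cD_k(h)^2\qquad\text{as }N\to\infty.
\]

Fix $N$, and let $f_x$ be given by Lemma \ref{lem:mimic} for $j=k-1$ and coefficients $c_x$. Consider the latent models
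\[
\gamma_z^{(0)}=\hat m+n^{-1/2}\{f_x^\uparrow(t)+\eps^{1-k}f_x(z)\},\qquad\gamma_z^{(1)}=\hat m+n^{-1/2}h.
\]
The rate condition gives $|\gamma_z^{(0)}-\hat m|\le\delta/2$ for large $n$. Realizations of the first model are then null distributions satisfying Assumption \ref{as:first}. Realizations of the second belong to $\mathcal A_n(h)$.

Under the corresponding laws $\bar P_0$ and $\bar P_1$, the pair $(T,X)$ has the same distribution, with conditional density $q(t\mid\hat\eta)+O(\eps)$. The regressions are $\bar\gamma_0=\hat m+n^{-1/2}\{h^\circ+O(\eps)\}$ and $\hat m+n^{-1/2}h$. The likelihood ratio for one observation is
\[
1+n^{-1/2}\,\frac{Y\{h-h^\circ+O(\eps)\}}{1+Y\bar\gamma_0}.
\]
Under $\bar P_0$, the fraction is bounded, has mean zero, and has variance tending to $\sigma_N^2$. The sample log likelihood ratio therefore converges to $N(-\sigma_N^2/2,\sigma_N^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, a test of asymptotic level $\alpha$ under $\bar P_0^n$ has limiting power at most $\Phi(\sigma_N-z_{1-\alpha})$ under $\bar P_1^n$. Apply Lemma \ref{lem:latent} and let $N\to\infty$.

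(b) For a closed convex cone $\cK$ in a Hilbert space, Moreau's decomposition gives
\begin{align}
\inf_{f\in\cK}\|h-f\|^2=\sup_{w\in\cK^*}\{-2\langle w,h\rangle-\|w\|^2\}.\label{eq:moreau}
\end{align}
List the polynomials $v_1,v_2,\dots$ with rational coefficients, and let $\Pi_e$ be the projection on $S_{k-1}(e)$. If $\kappa(q,e)\ge k$, then Lemma \ref{lem:dual} and uniform approximation show that the admissible weights of the form $v_l-\Pi_ev_l$ are dense in $\cK_k^*(e)$.

For $e=\hat\eta(x)\in\cI$, maximize the objective in (\ref{eq:moreau}) over zero and those $v_l-\Pi_ev_l$ with $l\le N$ that have margin $1/N$. Allow only zero if the Gram matrix of the scores with $|a|<k$ has an eigenvalue below $1/N$, or if $\hat\eta(x)\notin\cI$. Divide the maximizer by $\sigma_0^2(x)$ and call the result $w(\cdot,x)$. By Assumption \ref{as:dich} and monotone convergence,
\[
-2E_0[wh]-E_0[w^2\sigma_0^2]\ \uparrow\ \cD_k(h)^2\qquad\text{as }N\to\infty.
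\]
Since $y^2/v\ge2y-v$ for $v>0$, the ratio $\cD'=-E_0[wh]/(E_0[w^2\sigma_0^2])^{1/2}$ exceeds any given number below $\cD_k(h)$ when $N$ is large.

Fix such an $N$. Use the single dictionary given by (\ref{eq:rep}) at $e=\hat\eta(x)$ where $w(\cdot,x)\neq0$, and zero elsewhere. The eigenvalue restriction makes it bounded. Take $\tau$ smaller than $1/(2N)$, $1/(2\|w\|_\infty)$ and $(E_0[w^2\sigma_0^2])^{1/2}$. Let $r/\bar\eps_n\to\infty$ so slowly that the conditions of Theorem \ref{thm:size} hold.

Parts 1 and 2 of the proof of Lemma \ref{lem:main} do not involve the outcome. By (\ref{eq:limit}), $\hat w=w+o(1)$ at good points, uniformly over $\mathcal A_n(h)$. Since $\hat m-\gamma=-h/\sqrt n$, we have $\sqrt n\,\theta_n\to-E_0[wh]$ in probability, and the conditional variance of $\zeta_i$ converges to $E_0[w^2\sigma_0^2]$. The power therefore converges uniformly to $\Phi(\sqrt{1-2\pi_0}\,\cD'-z_{1-\alpha})$. Take $\pi_0$ small.

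(c) List the triples $(g,A,\tau)$, where $g$ is a vector of polynomials in $t$ with rational coefficients, $A$ belongs to a countable algebra generating the Borel sets of the covariate space, and $1/\tau\ge2$ is an integer. The $j$th test uses the dictionary $g(t)1\{x\in A\}$, level $\alpha2^{-j}$, $\pi_0=1/3$, and $r$ as in (b). Reject if any of the first $J_n$ tests rejects. By Theorem \ref{thm:size} and a diagonal argument, the asymptotic size is at most $\alpha$ if $J_n\to\infty$ slowly enough.

Let $(q,h)$ be as in (b). On a set of $x$ with positive probability, $\kappa(q,e)\ge k$ at $e=\hat\eta(x)\in\cI$ and some admissible weight has a negative inner product with $h(\cdot,x)$. By (\ref{eq:rep}), polynomial approximation and countability, a single pair $(g,\tau)$ satisfies
\[
W[w^g_{q,e}q(\cdot\mid e)]\ge2\tau\omega,\qquad\|w^g_{q,e}\|_\infty\le1/(2\tau),\qquad\langle w^g_{q,e},h(\cdot,x)\rangle_e\le-\tau
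\]
on a subset $A^*$ with positive probability. For the triple $(g,A,\tau)$, (\ref{eq:limit}) gives, uniformly over $\mathcal A_n(Mh)$,
\[
\sqrt n\,\theta_n\ge M\{\tau P_X(A\cap A^*)-2\|h\|_\infty P_X(A\setminus A^*)/\tau-o_p(1)\}.
\]
Choose $A$ close enough to $A^*$ that the nonrandom part of the bracket is positive. Since $|\zeta_i|\le4/\tau$, Chebyshev's inequality completes the proof. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:sparse}:}
Put $a_n=(s\log d_x/n)^{1/2}$, so that $a_n\le n^{-c_*/2}$.

\emph{Upper bound.} Use half of the sample for the fits. For the index we use the estimator of Plan, Vershynin and Yudovina (2017). The component of $X$ orthogonal to $\beta$ is independent of $T$, so $E[v_0(T)X]=E[v_0(T)\eta(X)]\,\beta$. The coordinates of $v_0(T)X$ are sub-Gaussian. With probability tending to one, their sample means are all within $\lambda=C(\log d_x/n)^{1/2}$ of their expectations.

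Keep the $s$ sample means that are largest in absolute value. Any omitted coordinate has expectation at most $2\lambda$ in absolute value, so the Euclidean error is at most $\sqrt{5s}\,\lambda$. Normalizing gives a unit vector $\hat\beta$ with $\|\hat\beta-\beta\|\le Ca_n$.

The variable $\hat\eta(X)=X'\hat\beta$ is standard normal. Given $\hat\eta(X)=e$, the error $\Delta(X)$ is normal, with mean at most $C|e|a_n$ in absolute value and variance at most $Ca_n^2$. Unconditionally, $P(|\Delta(X)|>\sqrt{a_n})\le2\exp(-c/a_n)$. Thus Assumption \ref{as:first}(ii) and (iii) hold with $k=\kappa$ and $\eps=Ca_n$, after enlarging $\Lambda$.

For the outcome we use two standard results.
\begin{itemize}
\item On a square of side $R\ge1$, a set of functions with uniformly bounded derivatives up to order two has a supremum-norm $u$-net with log cardinality $O(R^2/u)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
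\item For a bounded outcome, least squares over $N$ uniformly bounded functions $f_1,\dots,f_N$ has expected squared $L_2$ error at most $C\{\min_l\|f_l-m\|_2^2+(1+\log N)/n\}$ (Gy\"orfi et al., 2002, Theorem 7.1).
\end{itemize}
Take $R=C\sqrt{\log(1/u)}$ and discretize $\vartheta_1,\vartheta_2$. The class in Assumption \ref{as:sparse}(iii) then has an $L_2(P_X)$-net of radius $Cu$ with
\[
\log N\le C\{s\log(d_x/u)+u^{-1}\log(1/u)\}.
\]
With $u=n^{-1/3}$, Markov's inequality gives Assumption \ref{as:first}(i) with $\delta=C(a_n+n^{-3/10})$, with probability at least $1-\alpha/4$.

Apply Theorem \ref{thm:rate}(a), with $\alpha/2$ in place of $\alpha$, to the other half of the sample. The radius is at most $C(n^{-1/2}+a_n^{\kappa+1}+n^{-3/10}a_n^\kappa)$. Finally, $n^{-3/10}a_n^\kappa\le a_n^{\kappa+1}+n^{-3/5}$.

\emph{Lower bound.} The term $n^{-1/2}$ follows as in Theorem \ref{thm:rate}(b), with $\hat m=0$. For the other term, let $\eps=c_3a_n$. Draw $v\in\R^{d_x-1}$ uniformly among the vectors with $s-1$ entries equal to $(s-1)^{-1/2}$ and all others zero. Put
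\[
e=\sqrt{1-\eps^2}\,X_1,\qquad Z=v'X_{-1},\qquad\eta(X)=e+\eps Z.
\]
Take $q,\chi,f,F$ as in (\ref{eq:pair}), now with $Z$ standard normal, and consider
\[
\gamma^{(0)}=c_2\eps\chi(e)f(Z),\qquad\gamma^{(1)}=c_2\eps\chi(e)F(t,e).
\]
In the first model, $m$ is a function of $(X_1,Z)$. In the second, it is a function of $(X_1,\eta(X))$. In both cases its first two derivatives are $O(\eps)$, so Assumption \ref{as:sparse} holds for large $n$. The first model satisfies $H_0$. The second satisfies $H_1(c\eps^{\kappa+1})$, because $E[\chi(e)1\{e+\eps Z\in\cI\}]$ has a positive limit.

The law of $\mathcal O=(Y,T,X_1)$ is the same in both models and does not depend on $v$. Let $P_*$ be the product of this law and the law of $X_{-1}$. In either model, the likelihood ratio with respect to $P_*$ has the form $\ell(\mathcal O,v'X_{-1})$, where
\[
E_*[\ell\mid\mathcal O]=1,\qquad|\ell(\mathcal O,z)-1|\le C\eps(1+|z|).
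\]
For two vectors $v$ and $\tilde v$, expand $\ell(\mathcal O,\cdot)-1$ in Hermite polynomials. There is no constant term and $0\le v'\tilde v\le1$, so
\[
E_*[\ell(\mathcal O,v'X_{-1})\,\ell(\mathcal O,\tilde v'X_{-1})]\le1+C\eps^2\,v'\tilde v.
\]
For independent draws, the overlap $(s-1)v'\tilde v$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence one plus the chi-square divergence of either mixture from $P_*^n$ is at most
\[
E\exp(Cn\eps^2v'\tilde v)\le\exp\Big\{\frac{s^2}{d_x-1}\,d_x^{2Cc_3^2}\Big\}.
\]
For small $c_3$, this tends to one because $s^2\le d_x^{2/(2+c_*)}$. Both mixtures therefore approach $P_*^n$ in total variation, and no test separates them. \hfill$\square$

\section{Appendix for Sections \ref{sec:ex} and \ref{sec:adf}}

\noindent{\bf Proof of Lemma \ref{lem:ex}:}
The set of $(q,e)$ with $\kappa(q,e)\ge k$ is open. Indeed, along a convergent sequence in its complement, we may normalize the coefficient vectors and pass to a convergent subsequence, and the limiting combination is nondecreasing.

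(a) This follows from $\psi_1=\partial_e\log q$.

(b) Put $u=(t-e)/\varsigma$, $f(u)=(1+u^2)^{-\lambda}$ and $\phi=2\arctan u$. By induction, $f^{(i)}/f=P_i(u)/(1+u^2)^i$ for a polynomial $P_i$ of exact degree $i$. These functions are linearly independent because they decay at different rates. Each is a trigonometric polynomial of degree at most $i$ in $\phi$. By Leibniz's rule, the scores of $q$ are an invertible triangular transformation of them.

Thus a nontrivial combination of $\psi_1,\dots,\psi_j$ is a nonconstant trigonometric polynomial of degree at most $j$. Its derivative in $\phi$ has no constant term, so it sums to zero over any $j+1$ equally spaced points of the circle. The dose range corresponds to an arc of length $2A$. If $2(\pi-A)<2\pi/(j+1)$, then an interval of rotations of such a grid lies inside this arc. A derivative that is nonnegative on the arc must then vanish on an interval, hence everywhere, which is impossible. So $j=\kappa(q,e)$, if finite, satisfies $j+1\ge\pi/(\pi-A)$.

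(c) Let $u_j(t)=\cos(2\pi jt)$ for $j<k$ and $u_k(t)=t-1/2$. Put
\[
q(t\mid e)=1+\frac1{2k}\sum_{j=1}^k(\sin e)^j\,u_j(t).
\]
At $e=0$, the scores $\psi_1,\dots,\psi_k$ are an invertible triangular transformation of $u_1,\dots,u_k$. A nondecreasing combination of $u_1,\dots,u_{k-1}$ has equal values at zero and one and integrates to zero, so it vanishes. Also $S_k(0)$ contains $u_k$. By openness, $\{q\}$ is regular with order $k$ on a small interval around zero. Finally, $u_1$ is orthogonal to the constants and to $u_2,\dots,u_k$. Hence $E[u_1(T)\eta]=(2k)^{-1}E[\eta\sin\eta]\int u_1^2>0$ for standard normal $\eta$.

(d) Let $\kappa(\{q\})$ be attained at $e_0$ by coefficients $c$, and choose $a$ with $c_a\ne0$. Let $\bar t$ be the mean of $q(\cdot\mid e_0)$, and let $\chi$ be smooth, compactly supported and equal to one near $e_0$. Add
\[
\lambda c_a(e-e_0)^a\chi(e)(t-\bar t)\,q(t\mid e_0)
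\]
to $q$. For small $\lambda>0$, the result is a link, with slightly enlarged constants. At $e_0$, the combination changes by $\lambda c_a^2\,a!\,(t-\bar t)$, so its derivative becomes positive. By openness and compactness of $\cI$, the order does not decrease. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:adf}:}
The term $n^{-1/2}$ follows as before. By continuity, there are a combination $\psi$ of the scores with $|a|=1$, an open cube $N\subset\cI$, and $t_0\in(0,1/2)$ such that $\psi\ge1$ and $t_0|\partial_t\psi|\le1/4$ on $[0,t_0]\times N$. Take $f$ and $F$ from Lemma \ref{lem:mimic} with $j=1$, so that $Ef(Z)=0$. With $\chi$ and $c_2$ chosen as in (\ref{eq:pair}), consider the latent models
\begin{align*}
\gamma_z^{(0)}&=\hat m+c_2\delta\,\chi(\hat\eta)\,(t_0-t)_+\{f(z)-\eps^2\},\\
\gamma_z^{(1)}&=\hat m+c_2\delta\,\chi(\hat\eta)\,(t_0-t)_+\{F(t,\hat\eta)-\eps^2\}.
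\end{align*}
They have the same $\bar P$, and their realizations satisfy Assumption \ref{as:first}. For small $\eps$, the derivative of $(t_0-t)(F-\eps^2)$ in $t$ is at most $-\eps/2$ on $[0,t_0]\times N$. So every realization of the second model satisfies $H_1(c\delta\eps)$.

A realization of the first model has
\[
\mu(t)=E\hat m(X)+c_2\delta\,(t_0-t)_+\,E[\chi(\hat\eta(X))\{f(z(X))-\eps^2\}].
\]
As the cubes in Lemma \ref{lem:latent} shrink, the last expectation converges in probability, under the mixing distribution, to $-\eps^2E\chi(\hat\eta(X))<0$. Thus $\mu$ is nondecreasing with mixing probability tending to one. Again, the worst-case power of any test is at most its size. \hfill$\square$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
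\item Bonhomme, S., K. Jochmans and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics} 45.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\item Chesher, A. (1991). The effect of measurement error. \emph{Biometrika} 78.
\item Chetverikov, D. (2019). Testing regression monotonicity in econometric models. \emph{Econometric Theory} 35.
\item Colangelo, K. and Y.-Y. Lee (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.
\item D\"umbgen, L. and V. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29.
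\item Ghosal, S., A. Sen and A. W. van der Vaart (2000). Testing monotonicity of regression. \emph{Annals of Statistics} 28.
\item Gy\"orfi, L., M. Kohler, A. Krzy\.zak and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hirano, K. and G. W. Imbens (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}. Wiley.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.
\item Hsu, Y.-C., M. Huber, Y.-Y. Lee and C.-A. Liu (2022). Testing monotonicity of mean potential outcomes in a continuous treatment with high-dimensional data. arXiv:2106.04237.
\item Hsu, Y.-C., C.-A. Liu and X. Shi (2019). Testing generalized regression monotonicity. \emph{Econometric Theory} 35.
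\item Imai, K. and D. A. van Dyk (2004). Causal inference with general treatment regimes: Generalizing the propensity score. \emph{Journal of the American Statistical Association} 99.
\item Ingster, Y. I., A. B. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics} 4.
\item Jin, J., L. Mackey and V. Syrgkanis (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Koles\'ar, M. and M. Plagborg-M\o ller (2025). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. \emph{Journal of Business \& Economic Statistics}.
\item Mackey, L., V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: Power and limitations. \emph{International Conference on Machine Learning}.
\item Miao, W., Z. Geng and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.
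\item Plan, Y., R. Vershynin and E. Yudovina (2017). High-dimensional estimation with geometric constraints. \emph{Information and Inference} 6.
\item Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.
\item Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Waterman, R. P. and B. G. Lindsay (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83.
\item Yitzhaki, S. (1996). On using linear regressions in welfare economics. \emph{Journal of Business \& Economic Statistics} 14.
\end{list}

\end{document}
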